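# What Extra Dimensions Cannot Buy: Lower Bounds on the Precision of Rounding Rank Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary matrix of small rounding rank can be stored as two thin factor matrices, but the entries of the factors may be very long. Exponentially many bits are known to be necessary for some matrices when the factors have exactly the optimal dimension. Does the problem disappear if we allow more dimensions? Does it help to replace rounding by a more elaborate rule? We prove two lower bounds. First, for every fixed $k$ we construct $n\times n$ matrices of rounding rank at most $3k$ for which every rational decomposition of dimension less than $2^{k/4}-1$ has an entry with $2^{n^{\Omega(1)}}$ bits. In dimension $64^k$, the same matrices need only $O(\log n)$ bits per entry. Second, we construct matrices of rounding rank at most 4 that need entries with $2^{(\log n)^{\Omega(1)}}$ bits in every fixed dimension, even if rounding is replaced by any fixed Boolean combination of integer polynomial inequalities. The hidden constants depend on $k$ in the first result, and on the dimension and the rule in the second.

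## I. Introduction

An analyst who stores a binary matrix as a rounded product of two factors pays twice: once for the number of columns of the factors, and once for the length of their entries. The *rounding rank*, studied by Neumann, Gemulla, and Miettinen [17], measures the first cost. They also point out that the second cost can be enormous. There are $n\times n$ matrices of rounding rank 3 such that every rational rank-3 matrix that rounds to them takes exponentially many bits to write down.

This example applies only to decompositions of optimal dimension, whereas the algorithms surveyed in [17] return upper bounds on the rounding rank. One might hope that long numbers are only the price of optimality. Would twice the optimal dimension remove them? Would any function of the optimal dimension let us work with machine words?

We show that exponentially long numbers can remain necessary until the dimension is *exponential* in the rounding rank. For our examples this is the right threshold, up to the constant in the exponent. Hence no polynomial-time algorithm that writes out its factors in binary can guarantee a dimension polynomial in the rounding rank. This conclusion needs no complexity assumption.

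We then show that, already for rounding rank 4, no fixed dimension brings the length of the entries down to a power of $\log n$. This bound is weaker in the number of bits. However, it holds for every fixed semialgebraic way of reading the matrix off the factors, such as comparing distances or combining several rounded products.

## II. Definitions, Background, and Main Results

We write $[m]=\{1,\dots,m\}$. Logarithms are to base 2.

### A. Definitions

**Decompositions.** Let $\operatorname{round}(x)$ be 1 if $x\ge 1/2$ and 0 otherwise. A *decomposition of dimension $d$* of a binary matrix $B$ is a pair of matrices $L,R$ with $d$ columns each and $\operatorname{round}(LR^T)=B$. The *rounding rank* $\operatorname{rrank}(B)$ is the least dimension of a real decomposition.

**Bit length.** The *bit length* of a rational number is the larger of the binary lengths of its numerator and denominator. The bit length of a vector or decomposition is the maximum over its entries. By Cramer's rule, a rank-$d$ matrix of bit length $b$ has factors of bit length $O_d(b)$. Our bounds therefore also apply to the product $LR^T$.

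**Decoders.** A *decoder* consists of a dimension $d$, finitely many integer polynomials in $2d$ variables, and a rule that maps their signs $(-,0,+)$ to $\{0,1\}$. A *labeling* of $B$ assigns a vector in $\mathbb Q^d$ to each row and column, such that the decoder returns $B_{ij}$ on the labels of row $i$ and column $j$. Rational decompositions are the labelings for the test $2\langle x,y\rangle-1\ge0$.

**OR-powers.** The rows and columns of $T^{\vee k}$ are the $k$-tuples of rows and columns of a binary matrix $T$. Its entries are $\bigvee_{q=1}^k T_{v_qi_q}$.

### B. Related Work

Goodman, Pollack, and Sturmfels [12] showed that realizing a planar order type can take exponentially many bits. McDiarmid and Müller [16] proved the same for disk and segment graphs, and Kang and Müller [14] for sphere and dot product graphs. The example in [17] is derived from [14]. These are the closest earlier results. Each concerns realizations in the dimension for which the example was built.

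Bangachev et al. [2] study the trade-off between dimension and margin, mainly for sparse matrices. For fixed sparsity their margins are inverse polynomial, which corresponds to logarithmic bit length.

Short labels for semialgebraic graphs are studied under the name of implicit representations [1], [11]. Chandoo [7] considers decoders given by logical formulas over short integers. Our second theorem limits semialgebraic decoders only, not arbitrary ones.

Several ingredients of our proofs have precedents. Taking an OR of many copies to amplify a one-sided obstruction is familiar from threshold degree [20]. For sequences, Lemma 5 is essentially due to Pór [19], with a one-dimensional precursor by Bukh and Matoušek [5]. We prove the version for grids that we need. Section IV uses simplicial partitions [15] and a bound on incidences between points and boxes [3], [6].

### C. Main Results

**Theorem 1.** *For every $k\in\mathbb N$ there is $c>0$ such that, for all sufficiently large $n$, some $n\times n$ binary matrix $B$ with $\operatorname{rrank}(B)\le 3k$ has the following properties.*

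1. *Every rational decomposition of $B$ of dimension less than $2^{k/4}-1$ has bit length at least $2^{n^c}$.*
2. *$B$ has a decomposition of dimension $64^k$ and bit length $O_k(\log n)$.*

For example, some matrices of rounding rank at most 300 need exponentially long entries in every dimension up to 33 million. Floating-point numbers do not avoid the problem. A floating-point word of $b$ bits represents a rational of bit length $2^{O(b)}$, so the words would need $n^{\Omega(1)}$ bits.

**Theorem 2.** *There are $n\times n$ binary matrices $B_n$ with $\operatorname{rrank}(B_n)\le4$ and the following property. For every decoder there is $c>0$ such that, for all sufficiently large $n$, every labeling of $B_n$ has bit length at least $2^{(\log n)^c}$. In particular, this holds for rational decompositions of any fixed dimension.*

## III. Tree Matrices

In this section we prove Theorem 1.

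### A. The Construction

Consider the complete $m$-ary tree of depth $N$, where $m\ge2$. Its nodes are the strings over $[m]$ of length at most $N$. Let $w|_j$ be the prefix of $w$ of length $j$. Let $t(v)$ be the number of node $v$ in preorder, starting with 0 at the root.

The *tree matrix* $T=T_{m,N}$ has a row for each non-root node $v$, and a column for each pair $(w,j)$ of a leaf $w$ and a level $j\in[N]$. We set
$$T_{v,(w,j)}=1\iff v\text{ is not a prefix of }w\ \text{ and }\ t(w|_j)<t(v).$$

**Lemma 3.** *For every $\Gamma>1$ there are vectors $\rho_v,g_i\in\mathbb R^2$ such that $P_{vi}=\langle\rho_v,g_i\rangle$ satisfies $|P_{vi}|\le1/\Gamma$ if $T_{vi}=0$, and $|P_{vi}|\ge\Gamma$ if $T_{vi}=1$. The second coordinate of each $\rho_v$ is positive.*

*Proof.* Let $E(v)=4^{t(v)}$ and $\operatorname{pos}(v)=\sum_{a=1}^{|v|}v_a\,\varepsilon^{E(v|_{a-1})}$. Set
$$\rho_v=\varepsilon^{-3E(v)/4}\,(\operatorname{pos}(v),1),\qquad g_{(w,j)}=\varepsilon^{E(w|_j)}\,(1,-\operatorname{pos}(w)),$$
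and let $\varepsilon\to0$.

At a zero of $T$, either $v$ is a prefix of $w$, so that $|\operatorname{pos}(v)-\operatorname{pos}(w)|=O(\varepsilon^{E(v)})$, or $E(w|_j)\ge E(v)$. In both cases the entry of $P$ is $O(\varepsilon^{E(v)/4})$.

At a one of $T$, let $u$ be the longest common prefix of $v$ and $w$. Then $|\operatorname{pos}(v)-\operatorname{pos}(w)|=\Theta(\varepsilon^{E(u)})$, and both $E(u)$ and $E(w|_j)$ are at most $E(v)/4$. The entry of $P$ thus has absolute value $\Omega(\varepsilon^{-E(v)/4})$. ∎

For large $\Gamma$, the matrix with entries $\sum_qP_{v_qi_q}^2$ rounds to $T^{\vee k}$. Each summand has rank at most 3, so $\operatorname{rrank}(T^{\vee k})\le3k$.

### B. The Lower Bound

**Proposition 4.** *For every $k$ there are $N$ and $c>0$ such that, for all sufficiently large $m$, every rational decomposition of $T_{m,N}^{\vee k}$ of dimension less than $2^{k/4}-1$ has bit length at least $2^{m^c}$.*

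An entry of $T$ can be zero for two different reasons. We will see that a decomposition of small dimension must, in one of the $k$ copies, serve both reasons with the same term. This forces a certain logarithm to double from one leaf to another. If the numbers are short, however, we can find many leaves on which that logarithm is nearly constant.

A *subgrid of side $g$* of $[N]^k$ is a product of $k$ sets of size $g$. The following lemma, proved in the appendix, provides coordinates that grow at very different rates.

**Lemma 5.** *For all integers $k,g\ge1$ and $D,Q\ge2$ there is $N$ with the following property. Let $z:[N]^k\to\mathbb R^D$ be such that any $D$ of the vectors $z(s)$ are linearly independent. Then there are a subgrid $G$ of side $g$ and a basis $f_1,\dots,f_D$ of the linear forms on $\mathbb R^D$ such that:*

1. *Up to sign, $f_r(y)$ is the determinant of $y$ and $D-1$ of the vectors $z(s)$. Moreover, $f_r(z(s))>0$ for $s\in G$.*
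2. *For all $r<r'$, the ratio $\varphi(s)=f_{r'}(z(s))/f_r(z(s))$ has a leading coordinate $p\in[k]$. This means that $\varphi(s')\ge Q\varphi(s)$ for all $s,s'\in G$ with $s'_p>s_p$.*

We also use three known results.

- **Product Ramsey theorem** [13]. Fix $k,t,g$ and a number of colors, and let $N$ be large. If the $k$-tuples of $t$-element subsets of $[N]$ are colored, then all tuples inside some subgrid of side $g$ have the same color.
- **Box theorem** [9]. Fix $t$ and $\gamma<2^{1-t}$, and let $m$ be large. Every subset of $[m]^t$ of density at least $m^{-\gamma}$ contains a product of $t$ two-element sets.
- **Isolated solutions** [18]. A 2-CNF formula in $k$ variables has at most $2^{k/2}$ solutions that have no other solution at Hamming distance 1.

*Proof of Proposition 4.* We may pad the factors with zeros, so let their dimension be $D-1$, where $D\ge2$ is the largest integer with $D^4<2^k$. Put $Q=D^4+1$. We pass to a subgrid three times, and choose $N=N(k)$ so large that the last subgrid has side 15. Suppose that the bit length is $b<2^{m^c}$.

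**Step 1: Integer vectors.** Each entry of $LR^T$ is either at least $1/2$ or at most $1/2-2^{-2Db}$. Use one more coordinate to subtract $1/2-2^{-2Db-1}$, and clear denominators. This gives row and column vectors in $\mathbb Z^D$ whose inner products are positive at the ones and negative at the zeros.

Let $n_0=m^{O(1)}$ be the number of these vectors. Multiply them all by a large integer. Then add to each in turn an element of $[n_0^D]^D$ that moves it out of all spans of at most $D-1$ earlier vectors. Such an element exists, since there are fewer than $n_0^D$ spans and each excludes at most a fraction $n_0^{-D}$ of the choices. A multiplier with $O(b+\log m)$ bits preserves all signs. Now any $D$ of the vectors are independent, and their bit length is $O(2^{m^c})$.

**Step 2: Leaves that look alike.** For a $k$-tuple $w$ of leaves and $j\in[N]^k$, let $y_w(j)$ be the vector of the column $((w_q,j_q))_{q\in[k]}$. Apply Lemma 5 to $y_w$. We obtain a subgrid $G_w$ and coordinates $Y^w_s(j)=f^w_s(y_w(j))$. On $G_w$ these are positive integers of bit length $O(2^{m^c})$. For $s,s'\in[D]$ and $j,j'\in G_w$, consider
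$$\Delta=\log\frac{Y^w_s(j)}{Y^w_{s'}(j)}-\log\frac{Y^w_s(j')}{Y^w_{s'}(j')}.\tag{1}$$

The *color* of $w$ records $G_w$, all leading coordinates, which of the numbers (1) are at least 1, and $\lfloor\log\Delta\rfloor$ for each of those. There are $O(m^{Cc})$ colors, where $C$ depends only on $k$. Choose $c<2^{1-kN}/C$. By the box theorem, some color class in $[m]^{kN}$ contains a product of $kN$ two-element sets. Let $G$ be the subgrid of this color.

Let $u$ be the tuple that takes the smaller value in every position of this product. For $h\in G$, obtain $w(h)$ from $u$ by switching position $h_q$ of the $q$th leaf to the larger value, for every $q$. All tuples $w(h)$ have the same color.

Let $x(l)$ be the vector of the row $(u_q|_{l_q})_{q\in[k]}$. By the definition of $T$,
$$\langle x(l),y_{w(h)}(j)\rangle>0\iff j_q<h_q\le l_q\ \text{ for some }q.\tag{2}$$
Apply Lemma 5 to $x$ on $G$. On the resulting subgrid we get positive coordinates $X_r(l)$, and
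$$\langle x(l),y_{w(h)}(j)\rangle=\sum_{r,s\in[D]}X_r(l)\,C_{rs}(h)\,Y_s^{w(h)}(j)\tag{3}$$
for some real numbers $C_{rs}(h)$. We call the $D^2$ summands *terms*.

**Step 3: Dominant terms.** We consider triples $(l,h,j)$ in which $l_q,h_q,j_q$ are distinct for every $q$. The *pattern* of a triple lists the relative order of these three numbers for each $q$. A term $H$ *outweighs* a term $H'$ if $|H|>D^2|H'|$. By the product Ramsey theorem with $t=3$, there is a subgrid of side 15 on which these relations depend only on the pattern. Renumber it as $[15]^k$.

For each of the six relative orders, fix values that realize it with $h_q=8$ and $l_q,j_q\in\{2,5,11,14\}$. This gives every pattern a *standard triple*, with $h=h^*=(8,\dots,8)$. Changing entries of its $l$ and $j$ by at most 1 does not change the pattern.

Of any two terms that are nonzero at $h^*$, one outweighs the other in each pattern. Otherwise their absolute ratio would stay in $[D^{-2},D^2]$ on the whole pattern. But if their indices $r$ differ, a unit step of $l$ in the leading coordinate changes this ratio by a factor of at least $Q>D^4$. If only their indices $s$ differ, a unit step of $j$ does so. Hence each pattern has a *dominant* term, which outweighs all others and determines the sign of (3).

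We claim that whether $H$ outweighs $H'$ depends on at most two coordinates of the pattern. This is clear if one of the terms vanishes at $h^*$. Otherwise, at $h^*$ we have $|H/H'|=\varphi(l)\psi(j)$. Each factor is constant or, up to inversion, has a leading coordinate. Call these coordinates $p$ and $p'$, choosing arbitrarily for a constant factor.

Let two patterns $\pi,\pi'$ agree in coordinates $p$ and $p'$. Their standard triples $(l,h^*,j)$ and $(l',h^*,j')$ satisfy $l_p=l'_p$ and $j_{p'}=j'_{p'}$. Changing $l_p$ by 1 in the appropriate direction gives $\tilde l$ with $\varphi(\tilde l)\le\varphi(l')$. Likewise we get $\tilde j$ with $\psi(\tilde j)\le\psi(j')$. The triple $(\tilde l,h^*,\tilde j)$ still has pattern $\pi$. So if $H$ outweighs $H'$ in $\pi$, it does so in $\pi'$. This proves the claim.

**Step 4: One term serves two patterns.** Name three of the relative orders by the position of $h_q$:
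$$\textit{left: }h_q<j_q<l_q,\qquad\textit{middle: }j_q<h_q<l_q,\qquad\textit{right: }j_q<l_q<h_q.$$
By (2), the sum (3) is negative on all patterns in $\{\text{left},\text{right}\}^k$. Some term $H_0$ is dominant on at least $2^k/D^2>2^{k/2}$ of them. By Step 3, the patterns in this cube on which $H_0$ is dominant are the solutions of a 2-CNF formula. Hence two of them differ in exactly one coordinate $q$.

Replace the order in coordinate $q$ by *middle*, and let $H_1$ be the dominant term of the new pattern. The sum (3) is now positive. At $h^*$ the sign of a term does not depend on $l$ or $j$, so $H_1\ne H_0$.

**Step 5: The contradiction.** Keep all coordinates other than $q$ at their standard values. From now on, $l,h,j\in[15]$ denote the values in coordinate $q$. We can write
$$\Phi(l,h,j):=\log|H_1/H_0|=\alpha(l)+\gamma(h)+\beta_h(j).$$
We have $\Phi>1$ in the middle order, and $\Phi<0$ in the left and right orders. Each $h$ used below occurs both in the middle order and in one of the other two, so neither term vanishes there. Put $\Delta_h=\beta_h(1)-\beta_h(3)$.

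From $\Phi(4,2,1)>1$ and $\Phi(8,2,3)<0$ we obtain
$$\Delta_2>\alpha(8)-\alpha(4)+1.$$
For $h\in\{5,7\}$ we have $\Phi(h+1,h,3)>1$, while $\Phi(h-1,h,1)$ and $\Phi(h-1,h,3)$ are negative. Thus
$$\alpha(h+1)-\alpha(h-1)>\max\{\Delta_h,0\}.$$
Together, these inequalities give $\Delta_2>1$ and $\Delta_2>\Delta_5+\Delta_7$.

However, $\Delta_2,\Delta_5,\Delta_7$ are the same expression (1), evaluated for three tuples of the same color. Hence $\Delta_5$ and $\Delta_7$ both exceed $\Delta_2/2$, a contradiction. ∎

*Proof of Theorem 1.* Take $N$ from Proposition 4 and the largest $m$ with $(Nm^N)^k\le n$. Repeat rows and columns of $T_{m,N}^{\vee k}$ to obtain an $n\times n$ matrix. Its rounding rank is at most $3k$. Since $m=n^{\Omega_k(1)}$, Proposition 4 gives part 1. Part 2 is proved in the appendix. ∎

## IV. Rounding Rank Four

In this section we prove Theorem 2. Lemma 3 represents $T$ by the *magnitudes* of a low-rank matrix, and this is what makes its OR-powers cheap. We construct points and halfspaces in $\mathbb R^4$ such that every labeling of them yields a representation of the same kind.

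### A. The Construction

Let $I$ be the set of columns of $T=T_{m,N}$. Let $M=2^m$ and $\Sigma=[M]\times[M^2]$. For $\sigma\in\Sigma$ and $\xi\in[M]$, write $\sigma(\xi)=\sigma_1\xi+\sigma_2$. A *line* is a pair $(\xi,\eta)\in[M]\times[2M^2]$, and $\sigma$ is *incident* with it if $\sigma(\xi)=\eta$. There are $M^4$ incidences, and two elements of $\Sigma$ share at most one line.

Apply Lemma 3 with $\Gamma=4|I|M^2$. To each $s\in\Sigma^I$ we assign the point $z(s)=\sum_is_i\otimes g_i\in\mathbb R^4$. For a row $v$ of $T$ and $\xi\in[M]$, put
$$F_{v,\xi}(s)=\langle(\xi,1)\otimes\rho_v,\;z(s)\rangle=\sum_{i\in I}P_{vi}\,s_i(\xi).$$
The matrix $C_{m,N}$ has one column for each $s$. Its rows are the distinct indicator vectors of the sets $\{s:F_{v,\xi}(s)\ge\theta\}$, over all $v$, $\xi$, and $\theta\in\mathbb R$. For fixed $N$, it has $2^{O(m^{N+1})}$ rows and columns.

### B. From Signs to Magnitudes

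**Proposition 6.** *For every decoder there is $D$ such that the following holds for all fixed $k,N$ and all sufficiently large $m$. If $C_{m,N}$ has a labeling of bit length $b$, then there are vectors $\zeta_v,\lambda_i\in\mathbb Q^{D^2}$ of bit length $O(b)$ with*
$$0\le\langle\zeta_v,\lambda_i\rangle\le1\ \text{ if }T_{vi}=0,\qquad\langle\zeta_v,\lambda_i\rangle\ge2k\ \text{ if }T_{vi}=1.\tag{4}$$

We need two known results. In both, the dimension $e\ge2$ is fixed.

- **Partition theorem** [15]. Let $2\le a<n$. Any $n$ points in $\mathbb R^e$ can be divided into classes of size between $a$ and $2a$, each enclosed in a relatively open simplex, such that every hyperplane crosses $O((n/a)^{1-1/e})$ of the simplices. The simplices may be unbounded or of lower dimension. A hyperplane *crosses* a simplex if it meets it without containing it.
- **Points and boxes** [3], [6]. Take at most $n$ points and at most $n$ axis-parallel boxes in $\mathbb R^e$, with repetitions allowed. If no two points lie in two common boxes, then there are at most $n(\log n)^{O(1)}$ incidences.

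*Proof of Proposition 6.* **Step 1: Linear forms.** After clearing denominators, each polynomial of the decoder becomes an inner product of two integer vectors. One depends on the row, and the other lists the scaled monomials of the column's label. The sign of an integer $A$ is determined by the signs of the nonzero integers $2A\pm1$.

Appending a coordinate 1, we thus obtain a vector $y_s\in\mathbb Z^{D-1}\times\{1\}$ for each column, and a fixed number of integer linear forms for each row. All have bit length $O(b)$, and $D\ge3$ depends only on the decoder. No form vanishes at any $y_s$, and the signs of the forms determine the entry by a fixed rule.

**Step 2: Slabs.** Given $v,\xi,s$, let
$$\theta=\sum_{i:\,T_{vi}=1}P_{vi}\,s_i(\xi).$$
The *slab* of $(v,\xi,s)$ is the set of columns on which $\theta-1\le F_{v,\xi}<\theta+1$. It is the difference of two rows. Membership in it is therefore decided, by a fixed rule, from the signs of $S$ linear forms, where $S$ depends only on the decoder. We call them the *forms of the slab*. By the choice of $\Gamma$, the indices $i$ with $T_{vi}=0$ contribute at most $1/2$ in absolute value to $F_{v,\xi}$.

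**Step 3: Cancellation.** The *$i$-axis* through $s$ consists of the $M^3$ columns that agree with $s$ outside $i$. These columns of $C_{m,N}$ are distinct, because $P_{vi}\neq0$ for some $v$, so their vectors are distinct too. For each axis, apply the partition theorem to these vectors in $\mathbb R^{D-1}\times\{1\}$ with $a=\lceil M^{5/2}\rceil$. There are at most $\sqrt M$ classes.

Intersect the closure of each simplex with a large cube. This gives a polytope with at most $\nu=\nu(D)$ vertices $e_r$ that has the class in its relative interior. Write each vector of the class as $y_s=\sum_r\mu_re_r$ with all $\mu_r>0$. For a form $x$, define
$$\kappa_i(x,s)=\frac{\sum_r\mu_r|x(e_r)|}{|x(y_s)|}.$$
If the hyperplane $x=0$ does not cross the simplex, then $\kappa_i(x,s)=1$.

Put $K=2k\nu S$. We claim that some $s$ and $\xi$ satisfy the following for all $v$ and $i$:

- (a) If $T_{vi}=0$, then $\kappa_i(x,s)=1$ for every form $x$ of the slab of $(v,\xi,s)$.
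- (b) If $T_{vi}=1$, then $\kappa_i(x,s)>K$ for some form $x$ of that slab.

Choose $s$ and $\xi$ uniformly at random. There are only $m^{O(1)}$ pairs $(v,i)$, so it suffices to show that each fails with probability $M^{-\Omega(1)}$. Fix $(v,i)$ and condition on $s$ outside $i$. This fixes the axis and its partition.

*Case $T_{vi}=0$.* Condition on $\xi$ as well. The slab does not depend on $s_i$, so its $S$ forms are fixed. The classes whose simplices they cross contain a fraction $O(M^{-1/(2D-2)})$ of the axis, as required.

*Case $T_{vi}=1$.* The slab depends only on the line $\ell=(\xi,s_i(\xi))$, and $(s_i,\ell)$ is a uniformly random incidence. Identify the axis with $\Sigma$. Since $|P_{vi}|\ge\Gamma\ge4$, a column $\sigma$ of the axis lies in the slab of $\ell$ if and only if it is incident with $\ell$. Call an incidence *bad* if it violates (b). We count the bad incidences within one class.

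For a bad incidence and a form $x$ of its slab, put $t_r=\mu_rx(e_r)$, and let $r^*$ maximize $|t_r|$. Then
$$\Big|\sum_r t_r/t_{r^*}\Big|\ge1/K.\tag{5}$$
The *record* of the incidence lists, for each of the $S$ forms, the index $r^*$, the sign of $t_{r^*}$, and the integers $\lfloor2K\nu\,t_r/t_{r^*}\rfloor$. There are $O(1)$ records.

Fix a record. Suppose that a column $\sigma'$ of the class and a line $\ell'$ give the recorded signs and integers at the recorded indices $r^*$. Then each sum in (5) changes by at most $1/(2K)$, so all $S$ forms have the same signs as for the bad incidence. Thus $\sigma'$ lies in the slab of $\ell'$, and $(\sigma',\ell')$ is an incidence.

For fixed $\ell'$, agreeing with the record confines each ratio $\mu_r/\mu_{r'}$ of $\sigma'$ to an interval. So the agreeing pairs are the incidences between at most $M^3$ points and at most $2M^3$ boxes, in dimension at most $\nu^2$. No two points lie in two common boxes, because two elements of $\Sigma$ share at most one line. Hence there are at most $M^3(\log M)^{O(1)}$ such pairs.

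Summing over records and classes, at most $M^{7/2}(\log M)^{O(1)}$ of the $M^4$ incidences are bad. This proves the claim.

**Step 4: The vectors.** Fix $s$ and $\xi$ as in the claim. Set
$$\zeta_v=\frac1S\sum_x\frac{x\otimes x}{x(y_s)^2},\qquad\lambda_i=\sum_r\mu_r^2\,e_r\otimes e_r.$$
Here $x$ runs over the forms of the slab of $(v,\xi,s)$, and $\mu_r,e_r$ come from the $i$-axis through $s$. Each form contributes between $\kappa_i(x,s)^2/(\nu S)$ and $\kappa_i(x,s)^2/S$ to $\langle\zeta_v,\lambda_i\rangle$. So (a) and (b) imply (4).

The vectors $\zeta_v$ are rational and have bit length $O(b)$. For each $i$, condition (4) is a feasible system of linear inequalities in the $D^2$ entries of $\lambda_i$. A minimal face of its solution set is an affine subspace defined by at most $D^2$ tight constraints. By Cramer's rule, it contains a rational point of bit length $O(b)$. Replace $\lambda_i$ by this point. ∎

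*Proof of Theorem 2.* Let $n$ be large. Consider all pairs $(m,N)$ for which $C_{m,N}$ has at most $\sqrt n$ rows and at most $\sqrt n$ columns. There are at most $(\log n)^2\le\sqrt n$ such pairs. Collect all their points in $\mathbb R^4$, and one halfspace for each of their rows. Let $B_n$ be the containment matrix of these halfspaces and points, padded to size $n\times n$ by repetition.

Every normal vector $(\xi,1)\otimes\rho_v$ has a positive last coordinate. Translating the whole configuration far along the last axis therefore makes all offsets positive. Rescaling the normals then makes all offsets equal to $1/2$. Hence $\operatorname{rrank}(B_n)\le4$.

Given a decoder, take $D$ from Proposition 6. Choose $k$ with $kD^2<2^{k/4}-1$, and take $N$ from Proposition 4. The matrix $B_n$ contains $C_{m,N}$ for some $m=\Omega((\log n)^{1/(N+1)})$. A labeling of bit length $b$ thus yields vectors as in (4). The numbers
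$$\frac1{3k}\sum_{q=1}^k\langle\zeta_{v_q},\lambda_{i_q}\rangle$$
are at most $1/3$ at the zeros of $T^{\vee k}$ and at least $2/3$ at its ones. This is a decomposition of dimension $kD^2$ and bit length $O(b)$. By Proposition 4, $b\ge2^{m^{\Omega(1)}}=2^{(\log n)^{\Omega(1)}}$. ∎

## V. Conclusions

The long numbers observed in [17] cannot be removed by settling for an approximately optimal dimension. Exponential bit length can persist up to a dimension exponential in the rounding rank, and superpolylogarithmic bit length can persist in every fixed dimension.

These are asymptotic worst-case results. The constants $c$ come from Ramsey's theorem and are extremely small. The bounds concern factors that are written out explicitly. They say nothing about algorithms that return only an estimate of the rounding rank.

The main question we leave open is whether the two theorems can be combined. Do matrices of one fixed rounding rank need $2^{n^{\Omega(1)}}$ bits in every fixed dimension? We also do not know whether Theorem 2 holds for rounding rank 2 or 3.

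## Appendix

### A. Proof of Lemma 5

We use the following consequence of the theorem of Fishburn and Graham [10]. For all $k$ and $g$, every injective real function on a sufficiently large grid $[N]^k$ has a subgrid of side $g$ and a coordinate $p$ with this property: on the subgrid, either $s_p<s'_p$ always implies a larger value at $s'$, or it always implies a smaller one.

A *chain* is a sequence of grid points that increases strictly in every coordinate. Chains of length $t$ correspond to $k$-tuples of $t$-element sets, so the product Ramsey theorem applies to colorings of chains. Inside determinants and forms we write $s$ for $z(s)$. Passing to a large subgrid, we may assume that the determinants of all chains of length $D$ have the same sign. Replacing $\det$ by $-\det$ if necessary, we take them to be positive.

**Cross ratios.** Let $r\in[D-1]$, and write a chain of length $D+2$ as
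$$(a_1,\dots,a_{r-1},\,s_1,s_2,s_3,s_4,\,c_{r+1},\dots,c_{D-1}).$$
Put
$$[ij]=\det(a_1,\dots,a_{r-1},s_i,s_j,c_{r+1},\dots,c_{D-1}),\qquad\chi_r=\frac{[13][24]}{[12][34]}.$$
After passing to a subgrid again, for each $r$ the inequality $\chi_r\ge Q$ holds either for all chains or for none. We show that it holds for one chain.

Choose the $a$'s and $c$'s at the two ends of the diagonal, and diagonal points $s_0,\dots,s_{2Q+4}$ between them. The bracket is a determinant on the two-dimensional quotient of $\mathbb R^D$ by the $a$'s and $c$'s. Choose coordinates on this quotient in which the bracket is the standard determinant and $s_0=(0,-1)$. Since $[0i]>0$, we have $s_i=x_i(1,\omega_i)$ with $x_i>0$ for $i\ge1$. Then $[ij]=x_ix_j(\omega_j-\omega_i)$, so the $\omega_i$ increase.

For indices $i_1<i_2<i_3<i_4$ we get
$$\chi_r=\frac{\omega_{i_3}-\omega_{i_1}}{\omega_{i_2}-\omega_{i_1}}\cdot\frac{\omega_{i_4}-\omega_{i_2}}{\omega_{i_4}-\omega_{i_3}},$$
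and both factors exceed 1. The closest consecutive pair among the $\omega_i$ has at least $Q+1$ further points on one side. Take this pair and the two outermost points on that side. Then one of the factors is at least $Q$. Hence $\chi_r\ge Q$ for all chains.

**The basis.** Now let $a_1,\dots,a_{D-1}$ be the first and $c_1,\dots,c_{D-1}$ the last $D-1$ diagonal points. Define
$$f_r(y)=\det(a_1,\dots,a_{r-1},y,c_r,\dots,c_{D-1}),\qquad r\in[D].$$
These forms are positive on the subgrid strictly between $a_{D-1}$ and $c_1$. They are independent, since $f_r(a_i)=0$ for $i<r$, $f_r(a_r)>0$ for $r<D$, and $f_D\ne0$. This proves part 1.

For a chain $(s,s')$ in this subgrid, the ratio $f_{r+1}/f_r$ grows from $s$ to $s'$ by exactly the factor $\chi_r$, taken with $(s_1,s_2,s_3,s_4)=(a_r,s,s',c_r)$. Thus every ratio $\varphi=f_{r'}/f_r$ with $r<r'$ grows by a factor of at least $Q$ along such a chain.

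**Leading coordinates.** Apply the Fishburn–Graham theorem to each $\varphi$ in turn, breaking ties arbitrarily. Because $\varphi$ increases along chains, we obtain a coordinate $p$ such that $s_p<s'_p$ implies $\varphi(s)\le\varphi(s')$.

Renumber the resulting subgrid by consecutive integers. If $s'_p\ge s_p+3$, there is a chain $(u,u')$ with $s_p<u_p<u'_p<s'_p$. Hence
$$\varphi(s')\ge\varphi(u')\ge Q\varphi(u)\ge Q\varphi(s).$$
Keeping every third value in each coordinate proves part 2. ∎

### B. Proof of Theorem 1, Part 2

We approximate comparisons by rational functions and then clear denominators, as in [4]. The encoding by digits resembles the recursive constructions in [8].

The descendants of a node form an interval in preorder. So an entry of $T^{\vee k}$ is a fixed Boolean function of $3k$ comparisons, each between a number $a$ that depends on the row and a number $a'$ that depends on the column. These are non-negative integers of size $O(n)$. We may assume $a\ne a'$, since $a<a'$ is equivalent to $2a+1<2a'$.

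Let $a_i$ be the binary digits of $a$, and let $K$ be a large integer. Put $p_1(a)=\sum_ia_iK^i$ and $p_2(a)=\sum_ia_iK^{2i}$. For each comparison, let
$$U=p_2(a)-p_2(a'),\qquad V=(p_1(a)-p_1(a'))^2>0.$$
The highest digit in which $a$ and $a'$ differ dominates both expressions. Thus $U/V=\operatorname{sign}(a-a')+O(1/K)$, uniformly in $a$ and $a'$.

Choose a multilinear integer polynomial $\Psi$ in $3k$ variables that, on $\{-1,1\}^{3k}$, is positive where the Boolean function is 1 and negative where it is 0. If $K$ is large enough in terms of $k$, the integer
$$V_1\cdots V_{3k}\;\Psi(U_1/V_1,\dots,U_{3k}/V_{3k})$$
has the correct sign. It therefore rounds to the entry of $T^{\vee k}$.

Each $U$ and each $V$ is a combination of the four row functions $1$, $p_1(a)$, $p_1(a)^2$, and $p_2(a)$, with integer coefficients that depend on the column. Expanding the expression gives a decomposition of dimension $4^{3k}=64^k$. Its entries are integers with $O_k(\log n)$ bits. ∎
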